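\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm, float, tikz, enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\bx}{\mathrm{box}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\rgt}{\mathrm{right}}
\newcommand{\lft}{\mathrm{left}}
\newcommand{\upp}{\mathrm{up}}
\newcommand{\dwn}{\mathrm{down}}
\newcommand{\Topp}{\mathsf{Top}}
\newcommand{\Bott}{\mathsf{Bot}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\debt}{\mathrm{debt}}

\begin{document}
\title{Maximum Weakly Stable Noncrossing Matchings\\ on Two Lines in Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
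\maketitle

\begin{abstract}
Suppose that $n$ men stand on one line and $n$ women stand on a parallel line, and that everyone ranks his/her acceptable partners. A \textit{weakly stable noncrossing matching} (WSNM) is a matching with no two crossing edges in which every blocking pair crosses some matched edge. For strict preferences, Ruangwises and Itoh found a WSNM in $O(n^2)$ time, and Hamada, Miyazaki, and Okamoto found one of maximum size in $O(n^4)$ time. In this paper, we find a WSNM of maximum size, or of maximum weight, in $O(n+L\log(2n^2/L))$ time, where $L$ is the number of acceptable pairs. This bound is always $O(n^2)$. Our algorithm builds an acyclic digraph whose paths between two fixed vertices represent all WSNMs, and it also handles lists with ties. When lists may be incomplete, we show that $\Omega(n^2)$ time is necessary in the worst case even to find an arbitrary WSNM. We also show that if the men and women are instead placed on a circle in an arbitrary order, then deciding whether a WSNM exists is NP-complete.
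\end{abstract}

\section{Introduction}
The stable marriage problem is the basic model of two-sided matching under preferences \cite{gale,gusfield}. Its input consists of $n$ men and $n$ women, each of whom ranks some members of the other side. A man and a woman \textit{block} a matching if both would be better off with each other, and the task is to find a matching that no pair blocks.

The noncrossing matching problem has a geometric constraint in place of preferences. The two sides of a bipartite graph are drawn on two parallel lines, the edges are drawn as segments, and a matching may use only segments that are pairwise disjoint.

In this paper, we study the combination of the two problems proposed by Ruangwises and Itoh \cite{ruangwises}. The men lie on one line, the women lie on the other, and a blocking pair counts only if its segment crosses no matched edge. A noncrossing matching without such a pair is a \textit{weakly stable noncrossing matching} (WSNM). An instance can have WSNMs of different sizes, even when the preferences are strict, so it matters which one is chosen. We show that a largest one can be found in the same worst-case time as an arbitrary one.

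\subsection{Related Work}
Gale and Shapley \cite{gale} showed that with strict preferences a stable matching exists and can be found in $O(n^2)$ time, and Ng and Hirschberg \cite{ng} proved a matching lower bound. Gusfield \cite{gusfield2} showed that $O(n^2)$ time also suffices to build a digraph that describes all stable matchings. For lists with ties, Irving \cite{irving} studied three notions of stability, called \textit{weak}, \textit{strong}, and \textit{super-stability}.

Without preferences, Malucelli et al.\ \cite{malucelli} found a noncrossing matching of maximum size in $O(L\log\log n)$ time and one of maximum weight in $O(L\log n)$ time, where $L$ is the number of edges. If every point has exactly one neighbor, the maximal noncrossing matchings are the maximal increasing subsequences of a permutation. Atallah et al.\ \cite{atallah} found a shortest such subsequence in $O(n\log^2 n)$ time, and Atallah and Kosaraju \cite{atallah2} reduced this to $O(n\log n)$. This is the special case of finding a smallest WSNM in which all lists have length one.

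Ruangwises and Itoh \cite{ruangwises} proved that every instance with strict lists has a WSNM, and gave an $O(n^2)$ proposal algorithm that finds one. Its output need not have maximum size, and they asked for an algorithm whose output does. Hamada et al.\ \cite{hamada} answered this question with an $O(n^4)$ dynamic program, which also works with ties under each of the three notions of stability. To our knowledge, these are the best bounds known for the two problems. Both papers also proposed studying people placed on a circle.

\subsection{Our Contribution}
Consider an instance on two parallel lines with $L\ge 1$ acceptable pairs. In
\[
O\!\left(n+L\log\frac{2n^2}{L}\right)
\]
time, which is always $O(n^2)$, we build an acyclic digraph whose paths between two fixed vertices correspond bijectively to the WSNMs (Theorem \ref{thm:graph}). Within the same time we obtain a WSNM of maximum size, minimum size, or maximum weight (Theorem \ref{thm:opt}). This reduces the $O(n^4)$ bound of \cite{hamada} to $O(n^2)$, both for strict lists and for all three notions of stability with ties. Compared with the algorithm of \cite{ruangwises}, ours returns an optimal WSNM, and its time bound is $o(n^2)$ whenever $L=o(n^2)$.

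We start from the observation of Hamada et al.\ that stability can be checked between consecutive matched edges. Their algorithm tries all pairs of edges. We instead split the pairs that can be consecutive into classes, and represent each class by a graph whose size is linear in the number of edges involved. We borrow two tools for this: a one-dimensional form of the well-separated pair decomposition \cite{callahan}, and Okasaki's catenable lists together with their analysis \cite{okasaki,okasaki2}.

We also prove two negative results. With incomplete lists, finding any WSNM requires $\Omega(n^2)$ time in the worst case, even for randomized algorithms (Theorem \ref{thm:lower}). If the men and women are placed on a circle in an arbitrary order, a WSNM may not exist, and deciding whether one does is NP-complete for strict lists of length at most three (Theorem \ref{thm:circle}).

\section{Preliminaries}
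The men $m_1,\dots,m_n$ and the women $w_1,\dots,w_n$ appear on their lines in the order of their indices. Each person $a$ has a preference list $P_a$, which may be incomplete and may contain ties. Being unmatched is strictly worse than having any partner on the list. As in \cite{hamada,ruangwises}, we assume that acceptability is mutual; one-sided entries can be removed by bucket sorting in time linear in the input. We work on a word RAM with $\Theta(\log n)$-bit words, and logarithms are to base 2.

An acceptable pair $(m_i,w_j)$ is called an \textit{edge} and is written $(i,j)$. We let $L\geq 1$ be the number of edges. A \textit{matching} is a set of edges no two of which share a person. Edges $(i,j)$ and $(i',j')$ \textit{cross} if $(i-i')(j-j')<0$.

\begin{definition}
An edge $g\notin M$ \textit{blocks} a matching $M$ if the following holds, where each person of $g$ compares $g$ with his/her situation in $M$.
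\begin{itemize}[nosep]
\item Under \textit{weak stability}: both people strictly prefer $g$.
\item Under \textit{strong stability}: both weakly prefer $g$, and at least one strictly prefers $g$.
\item Under \textit{super-stability}: both weakly prefer $g$.
\end{itemize}
\end{definition}

The three notions agree for strict lists. We fix any one of them from now on.

\begin{definition}
A matching $M$ is a \textit{weakly stable noncrossing matching} (WSNM) if no two of its edges cross and every edge that blocks $M$ crosses an edge of $M$.
\end{definition}

The word ``weakly'' here refers to the crossing condition and not to the treatment of ties. All three notions have the following property, which we call \textit{monotonicity}: if $g$ blocks $M$, $g\notin M'$, and neither person of $g$ is strictly better off in $M'$ than in $M$, then $g$ blocks $M'$.

Following \cite{hamada}, we add four people $m_0,w_0,m_{n+1},w_{n+1}$ whose only edges are $e_{start}=(0,0)$ and $e_{end}=(n+1,n+1)$. Each of these two edges crosses nothing and blocks every matching that omits it. Hence the WSNMs of the extended instance are the original ones with these two edges added. Let $N=n+2$, and let $E$ be the extended edge set.

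We view an edge $e=(i,j)$ as a cell of an $N\times N$ grid, with $\row(e)=i$ increasing downward and $\col(e)=j$ increasing to the right. For $e=(i,j)$ and $f=(i',j')$, we write $e<f$ if $i<i'$ and $j<j'$. In that case, $\bx(e,f)$ is the set of cells $(x,y)$ with $i\le x\le i'$ and $j\le y\le j'$. The noncrossing matchings are exactly the chains of the order $<$.

\begin{definition}
A pair of edges $(e,f)$ is \textit{compatible} if $e<f$ and no edge in $\bx(e,f)$ blocks the matching $\{e,f\}$.
\end{definition}

Such pairs are called nonconflicting in \cite{hamada}. The next lemma is the basis of the dynamic program in that paper, and we include a proof for completeness.

\begin{lemma}\label{lem:chain}
A chain $M=\{e_0<e_1<\dots<e_k\}$ with $e_0=e_{start}$ and $e_k=e_{end}$ is a WSNM if and only if $(e_h,e_{h+1})$ is compatible for every $h<k$.
\end{lemma}

\begin{proof}
Let $g\in E\setminus M$. If $g$ lies in some $\bx(e_h,e_{h+1})$, then it crosses no edge of $M$. Conversely, suppose that $g$ crosses no edge of $M$, and take the largest $h$ such that neither coordinate of $e_h$ exceeds that of $g$. Then $h<k$, and one coordinate of $e_{h+1}$ exceeds that of $g$. The other coordinate is at least that of $g$, because the two edges do not cross. Thus $g\in\bx(e_h,e_{h+1})$.

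Finally, the two people of an edge in $\bx(e_h,e_{h+1})$ are in the same situation in $M$ as in $\{e_h,e_{h+1}\}$. So this edge blocks one of the two matchings if and only if it blocks the other.
\end{proof}

\section{Our Algorithm}
\subsection{Outline}
By Lemma \ref{lem:chain}, the WSNMs are the paths from $e_{start}$ to $e_{end}$ in the digraph whose arcs are the compatible pairs. We cannot afford to list these arcs. We will divide them among \textit{tasks} according to the shorter side of their boxes, and then replace the arcs of each task by a small graph.

For $t\ge0$, a \textit{$t$-interval} is a set $\{k2^t,\dots,(k+1)2^t-1\}$ with $k\ge0$ an integer. Two indices $0\le a<b<N$ are \textit{$t$-apart} if $t=0$ or some $t$-interval lies strictly between them. For $t\ge1$ this means $\lfloor b/2^t\rfloor-\lfloor a/2^t\rfloor\ge2$, which can be tested in constant time. Indices that are $(t+1)$-apart are also $t$-apart, and indices that are $t$-apart differ by at least $2^t$. Let $\lambda(a,b)$ be the largest $t$ for which $a$ and $b$ are $t$-apart.

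If $\lambda(a,b)=t$, then $a$ and $b$ lie in different $t$-intervals $I$ and $I'$. We call $(I,I')$ an \textit{interval pair of level $t$}. A $t$-interval or a $(t+1)$-interval lies strictly between $a$ and $b$ if and only if it lies between $I$ and $I'$, so all index pairs in $I\times I'$ have the same value of $\lambda$. Also, any three consecutive $t$-intervals contain a $(t+1)$-interval. This gives two facts.
\begin{enumerate}[label=(F\arabic*)]
\item Each index pair $(a,b)$ with $a<b$ belongs to $I\times I'$ for exactly one interval pair $(I,I')$, whose level is $\lambda(a,b)$.
\item At most two $t$-intervals lie between the members of an interval pair of level $t$.
\end{enumerate}

For an edge $e=(i,j)$, let $\gap^+(e)$ be the least $k\ge1$ such that $(i+k,j+k)$ is an edge or lies outside the grid. Define $\gap^-(e)$ in the same way using $(i-k,j-k)$. Only edges with large gaps will take part in the tasks of high level, and there are few such edges.

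\begin{definition}
The \textit{row task} of an interval pair $(I,I')$ of level $t$ consists of the sets
\[
X=\{e\in E:\row(e)\in I,\ \gap^+(e)\ge2^t\},\quad
Y=\{f\in E:\row(f)\in I',\ \gap^-(f)\ge2^t\},
\]
the threshold $\tau=t$, and the relation
\[
R=\{(e,f)\in X\times Y:(e,f)\text{ is compatible, and }\col(e),\col(f)\text{ are $\tau$-apart}\}.
\]
The \textit{column task} of $(I,I')$ is defined by exchanging rows and columns and using $\tau=t+1$.
\end{definition}

\begin{definition}
A \textit{connector} for a task is an acyclic digraph on $X\cup Y$ and some new vertices, with no arc entering $X$ or leaving $Y$, such that the number of paths from $e\in X$ to $f\in Y$ is one if $(e,f)\in R$ and zero otherwise.
\end{definition}

Our algorithm has three stages.
\begin{enumerate}
\item Build a connector for every row task and every column task.
\item Let $D$ be the union of the connectors. Each member of $E$ is a single vertex of $D$, and the new vertices of different connectors are distinct.
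\item Find a path from $e_{start}$ to $e_{end}$ in $D$ that visits the most members of $E$, or whose members of $E$ have the largest total weight.
\end{enumerate}

\subsection{Proof of Correctness}
We first show that $D$ represents the WSNMs, whichever connectors are used.

\begin{lemma}\label{lem:partition}
Every compatible pair belongs to the relation of exactly one task.
\end{lemma}

\begin{proof}
Let $e=(i,j)$ and $f=(i',j')$ form a compatible pair, and put $t=\lambda(i,i')$ and $t'=\lambda(j,j')$. By (F1), the only candidates are one row task of level $t$ and one column task of level $t'$. The threshold of the former is met when $t'\ge t$, and that of the latter is met when $t\ge t'+1$. Exactly one of these holds, and the corresponding task has level $s=\min(t,t')$.

It remains to check the gaps. Both $i'-i$ and $j'-j$ are at least $2^s$. So for $1\le k<2^s$, the cell $(i+k,j+k)$ lies in $\bx(e,f)$, and both of its people are unmatched in $\{e,f\}$. By compatibility, this cell is not an edge. Hence $\gap^+(e)\ge2^s$, and likewise $\gap^-(f)\ge2^s$.
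\end{proof}

\begin{lemma}\label{lem:paths}
The digraph $D$ is acyclic. Mapping a path to the set of members of $E$ on it is a bijection between the paths from $e_{start}$ to $e_{end}$ and the WSNMs.
\end{lemma}

\begin{proof}
Cut a path or a cycle of $D$ at its vertices in $E$. Each piece lies in one connector, so a piece from $e\in E$ to $f\in E$ gives a compatible pair $(e,f)$. In particular, $\row(e)<\row(f)$. Thus no cycle meets $E$, and no cycle avoids $E$ because the connectors are acyclic. By Lemma \ref{lem:partition}, each compatible pair is realized by exactly one possible piece. The claim now follows from Lemma \ref{lem:chain}.
\end{proof}

It remains to build small connectors quickly. We describe the construction for a row task with an arbitrary threshold $\tau$. Column tasks are handled by transposing the grid.

\subsection{Implementation}\label{sec:impl}
An edge $g$ \textit{beats} another edge $e$ in the same row or column if $g$ blocks $\{e\}$. This means that their common person prefers $g$ to $e$, strictly under weak stability and weakly under the other two notions. Each edge $e$ keeps a pointer to the nearest edge that beats it in each of the four directions. Let $\lft(e)$ and $\rgt(e)$ be the columns of the two such edges in its row, and let $\upp(e)$ and $\dwn(e)$ be the rows of the two in its column. A missing value is $-\infty$ for $\lft$ and $\upp$, and $\infty$ for $\rgt$ and $\dwn$. Each edge also stores its rank in the lists of its two people.

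Fix a row task for $(I,I')$, and let $c$ be the first row after $I$. The members of $X$ have rows less than $c$, and those of $Y$ have rows at least $c$. If $e\in X$ has $\dwn(e)<c$, then for every $f\in Y$ with $e<f$, the edge $(\dwn(e),\col(e))$ lies in $\bx(e,f)$ and blocks $\{e,f\}$. So $e$ occurs in no pair of $R$. The same is true of any $f\in Y$ with $\upp(f)\ge c$. We leave these edges isolated in the connector and remove them from $X$ and $Y$. From now on,
\begin{equation}\label{eq:alive}
\dwn(e)\ge c\ \text{ for all }e\in X,\qquad \upp(f)<c\ \text{ for all }f\in Y.
\end{equation}

Let $e\in X$ and $f\in Y$ with $\col(e)<\col(f)$. We cut $\bx(e,f)$ just above row $c$ and define two conditions (see Fig.~\ref{fig:box}).
\begin{itemize}
\item $\Topp(e,f)$: no edge of $\bx(e,f)$ in a row less than $c$ blocks $\{e,f\}$.
\item $\Bott(e,f)$: no edge of $\bx(e,f)$ in a row at least $c$ blocks $\{e,f\}$.
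\end{itemize}
We say that $e$ is \textit{far from} $f$ if $\col(e)<\col(f)$ and these columns are $\tau$-apart. Thus $(e,f)\in R$ if and only if $e$ is far from $f$ and both conditions hold.

To test the conditions we use two more values. For $e=(i,j)\in X$, let $\alpha(e)$ be the least column greater than $j$ that has an edge in one of the rows $i+1,\dots,c-1$, or $\infty$ if there is none. For $f=(i',j')\in Y$, let $\beta(f)$ be the greatest column less than $j'$ that has an edge in one of the rows $c,\dots,i'-1$, or $-\infty$ if there is none.

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.8]
\fill[black!10] (0,0) rectangle (7,-1.6);
\draw (0,0) rectangle (7,-3.2);
\draw[dashed] (-1,-1.6) -- (8,-1.6);
\fill (0,0) circle (2.5pt) node[above left]{$e=(i,j)$};
\fill (7,-3.2) circle (2.5pt) node[below right]{$f=(i',j')$};
\draw[fill=white] (7,0) circle (2.5pt) node[above right]{$(i,j')$};
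\draw[fill=white] (0,-3.2) circle (2.5pt) node[below left]{$(i',j)$};
\node[above] at (3.5,0) {$\rgt(e)\ge j'$};
\node at (3.5,-0.8) {$\alpha(e)\ge j'$};
\node[right] at (7,-0.8) {$\upp(f)\le i$};
\node[below] at (3.5,-3.2) {$\lft(f)\le j$};
\node at (3.5,-2.4) {$\beta(f)\le j$};
\node[left] at (0,-2.4) {$\dwn(e)\ge i'$};
\end{tikzpicture}
\caption{The inequalities that exclude blocking edges above and below the cut. The two white corners are tested separately.}
\label{fig:box}
\end{figure}

We sort $X$ and $Y$ by increasing column, and within a column by \textit{decreasing} row. Write $\prec$ for this order. The members of $X$ that are far from $f$ form a prefix of $X$, and this prefix can only grow as $f$ advances through $Y$.

We scan $Y$ in order, while keeping a sorted list $A$ of members of $X$. The list is initially empty, and it is always divided into nonempty runs of consecutive members, called \textit{groups}. The round for $f\in Y$ has three steps.

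\medskip
\textbf{Step 1:} While $A$ is nonempty and its last member $e$ fails $\Topp(e,f)$, delete $e$. A group that becomes empty disappears.

\textbf{Step 2:} Take, in order, each $e\in X$ that is far from $f$ and was not taken in an earlier round. If $\Topp(e,f)$ holds, append $e$ to $A$ as a new group.

\textbf{Step 3:} Examine the groups from the last one backward. A group \textit{passes} if its last member $e$ satisfies $\Bott(e,f)$, and we stop at the first group that does not pass. Concatenate the groups that passed into a single group $G_f$. If none passed, put $G_f=\emptyset$.
\medskip

We will show that $G_f$ is exactly the set of edges that must have a path to $f$. The connector is a record of the operations on the groups, which are stored as in Okasaki's catenable lists \cite{okasaki}. A group is an ordered rooted tree whose nodes are its members, and whose preorder lists them in reverse. In particular, the root is the last member. For two roots $u$ and $v$, the operation $\mathrm{link}(u,v)$ makes $v$ the last child of $u$.
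\begin{itemize}
\item To concatenate two adjacent groups, perform $\mathrm{link}(u,v)$, where $u$ is the root of the later group and $v$ is the root of the earlier one.
\item To delete a root with children $u_0,\dots,u_{k-1}$, remove it and perform $\mathrm{link}(u_h,u_{h+1})$ for $h=k-2,k-3,\dots,0$.
\end{itemize}
Both operations give the required preorder.

Each tree node $u$ points to a vertex $\nu(u)$ of the connector. When $u$ is appended to $A$, we set $\nu(u)=u$. Whenever we perform $\mathrm{link}(u,v)$, we create a new vertex $z$ with arcs $\nu(u)\to z$ and $\nu(v)\to z$, and then set $\nu(u)=z$. At the end of the round for $f$, if $G_f$ is nonempty and has root $u$, we add the arc $\nu(u)\to f$.

\begin{example}
Let $n=6$, $P_{m_1}=(w_1,w_4,w_2)$, and $P_{m_2}=(w_5,w_3,w_6)$, and let the other men have empty lists. For the row task with $I=\{1\}$ and $I'=\{2\}$, the scan runs as follows.
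\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$f$ & \textbf{Deleted} & \textbf{Appended} & $G_f$\\ \hline
$(2,3)$ & none & $(1,1),(1,2)$ & $\{(1,1),(1,2)\}$\\ \hline
$(2,5)$ & $(1,2)$ & $(1,4)$ & $\{(1,1),(1,4)\}$\\ \hline
$(2,6)$ & none & none & $\emptyset$\\ \hline
\end{tabular}
\end{center}
In the second round, $(1,2)$ is deleted because $(1,4)$ blocks $\{(1,2),(2,5)\}$. In the third round, the only group fails because $(2,5)$ blocks $\{(1,4),(2,6)\}$.
\end{example}

\subsection{Observations}
Rotating the grid and the cut by $180^\circ$ exchanges the roles of $X$ and $Y$, exchanges $\Topp$ and $\Bott$, reverses $\prec$, and preserves \eqref{eq:alive}. We use this symmetry in the next two lemmas, neither of which depends on the intervals or the threshold.

\begin{lemma}\label{lem:test}
Given $\alpha$, $\beta$, and the pointers, the conditions $\Topp(e,f)$ and $\Bott(e,f)$ can be tested in constant time.
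\end{lemma}

\begin{proof}
By symmetry, it suffices to consider $\Topp(e,f)$. Let $e=(i,j)$ and $f=(i',j')$. The cells of $\bx(e,f)$ above the cut, other than $e$, are of five kinds.
\begin{enumerate}
\item Cells $(x,j)$ with $i<x<c$. An edge here blocks $\{e,f\}$ exactly when it beats $e$. There is no such edge, by \eqref{eq:alive}.
\item Cells $(x,y)$ with $i<x<c$ and $j<y<j'$. Every edge here blocks. There is none if and only if $\alpha(e)\ge j'$.
\item Cells $(i,y)$ with $j<y<j'$. An edge here blocks exactly when it beats $e$. There is no such edge if and only if $\rgt(e)\ge j'$.
\item Cells $(x,j')$ with $i<x<c$. An edge here blocks exactly when it beats $f$. Since $\upp(f)<c$, there is no such edge if and only if $\upp(f)\le i$.
\item The corner $(i,j')$. If it is an edge that blocks $\{e,f\}$, then it beats $e$ by monotonicity. Once $\rgt(e)\ge j'$ is known, this requires $\rgt(e)=j'$. In that case $e$ has a pointer to the corner, and we compare its two ranks with those of $e$ and $f$.\qedhere
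\end{enumerate}
\end{proof}

The next lemma explains why the scan needs to delete only from the end of $A$, and why it never needs to split a group.

\begin{lemma}\label{lem:order}
In each statement below, assume that $e\prec e'$ are in $X$, that $f\prec f'$ are in $Y$, and that the members of $X$ it mentions lie in columns strictly to the left of the members of $Y$ it mentions.
\begin{enumerate}[label=(\alph*)]
\item $\Topp(e,f')$ implies $\Topp(e,f)$.
\item $\Topp(e,f)$ and $\Topp(e',f')$ together imply $\Topp(e,f')$.
\item $\Bott(e,f)$ implies $\Bott(e',f)$.
\item $\Bott(e,f)$ and $\Bott(e',f')$ together imply $\Bott(e,f')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that an edge $g\in\bx(e,f)$ above the cut blocks $\{e,f\}$. Then $g\in\bx(e,f')$, and its man is in the same situation in $\{e,f\}$ and in $\{e,f'\}$. So is its woman, unless $\col(g)=\col(f)$. Suppose that $\col(g)=\col(f)$. If $\col(f')>\col(f)$, she is unmatched in $\{e,f'\}$. Otherwise, $f'$ is in the column of $f$ and $c\le\row(f')<\row(f)$. Then $f'$ does not beat $f$ by \eqref{eq:alive}, so she weakly prefers $f$ to $f'$. In every case $g$ blocks $\{e,f'\}$ by monotonicity, and $\Topp(e,f')$ fails.

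(b) Write $e=(i,j)$. We first claim that
\begin{equation}\label{eq:higher}
\row(e')<i,\quad\text{or}\quad\row(e')=i\text{ and $m_i$ weakly prefers $e$ to $e'$.}
\end{equation}
If $\col(e')=j$, this follows from the definition of $\prec$. Otherwise $j<\col(e')<\col(f)$, so the woman of $e'$ is unmatched in $\{e,f\}$. If \eqref{eq:higher} failed, then $e'$ would lie in $\bx(e,f)$ above the cut, and its man would either be unmatched in $\{e,f\}$ or strictly prefer $e'$ to $e$. So $e'$ would block $\{e,f\}$, contrary to $\Topp(e,f)$. This proves \eqref{eq:higher}.

Now suppose that an edge $g\in\bx(e,f')$ above the cut blocks $\{e,f'\}$.

\textbf{Case 1:} $\col(g)<\col(f)$.

Then $g\in\bx(e,f)$, and both of its people are in the same situation in $\{e,f\}$ as in $\{e,f'\}$. So $g$ blocks $\{e,f\}$, contrary to $\Topp(e,f)$.

\textbf{Case 2:} $\col(g)\ge\col(f)$.

Then $\col(g)>\col(e')$ and $\row(g)\ge i\ge\row(e')$, so $g$ lies in $\bx(e',f')$ and differs from $e'$ and $f'$. Its woman is in the same situation in $\{e',f'\}$ as in $\{e,f'\}$. Its man is unmatched in $\{e',f'\}$ unless $\row(g)=\row(e')=i$, and then he weakly prefers $e$ to $e'$ by \eqref{eq:higher}. By monotonicity, $g$ blocks $\{e',f'\}$, contrary to $\Topp(e',f')$.

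Statements (c) and (d) are (a) and (b) in the rotated grid.
\end{proof}

\begin{lemma}\label{lem:scan}
In the round for $f$, after Step 2 the list $A$ consists of the edges $e\in X$ that are far from $f$ and satisfy $\Topp(e,f)$. Moreover, $G_f=\{e\in X:(e,f)\in R\}$.
\end{lemma}

\begin{proof}
We use induction on the rounds. The first assertion is clear in the first round. In a later round, let $f_0$ be the predecessor of $f$ in $Y$. An edge that was taken earlier but is not in $A$ at the start of the round fails $\Topp(\cdot,f_0)$. By Lemma \ref{lem:order}(a), it also fails $\Topp(\cdot,f)$. Every member of $A$ satisfies $\Topp(\cdot,f_0)$, so by Lemma \ref{lem:order}(b), the members that satisfy $\Topp(\cdot,f)$ form a prefix of $A$. Step 1 keeps exactly this prefix, and Step 2 tests the remaining edges that are far from $f$. This proves the first assertion.

Therefore $\{e:(e,f)\in R\}$ is the set of members of $A$ that satisfy $\Bott(\cdot,f)$. By Lemma \ref{lem:order}(c), this set is a suffix of $A$. It remains to show that this suffix is a union of groups.

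Let $e\prec e'$ be in the same group at the start of Step 3, and suppose that $\Bott(e',f)$ holds. Groups gain members only in Step 3, so $e,e'\in G_{f_1}$ for some $f_1\prec f$. By induction, $e'$ is far from $f_1$ and $\Bott(e,f_1)$ holds. Lemma \ref{lem:order}(d), applied to $e\prec e'$ and $f_1\prec f$, gives $\Bott(e,f)$. Hence the suffix is a union of groups, and these are exactly the groups that pass in Step 3.
\end{proof}

\begin{lemma}\label{lem:connector}
The scan produces a connector.
\end{lemma}

\begin{proof}
Every arc enters either a member of $Y$ or a vertex that is being created, and no arc leaves $Y$. So the digraph is acyclic, no arc enters $X$, and the paths into a vertex outside $Y$ never change after it is created.

We claim that for every tree node $u$, the number of paths from $e\in X$ to $\nu(u)$ is one if $e$ is in the current subtree of $u$, and zero otherwise. This holds when $u$ is appended. The subtree of $u$ changes only in an operation $\mathrm{link}(u,v)$, where it becomes the union of two disjoint trees. The two arcs into the new vertex then preserve the claim. Hence $e$ has exactly one path to $f$ if $e\in G_f$, and none otherwise. Lemma \ref{lem:scan} completes the proof.
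\end{proof}

\subsection{Proof of Linear Size}
One deletion may cause many links, so we need an amortized bound. The following proof is Okasaki's debit argument \cite{okasaki,okasaki2}, stated without lazy evaluation.

\begin{lemma}\label{lem:links}
The scan performs at most $5|X|$ links.
\end{lemma}

\begin{proof}
Each link creates one parent--child pair, which we call a \textit{branch}. For the analysis, each branch is either \textit{paid} or \textit{unpaid}. For a tree node $v$, let $\pos(v)$ be the number of nodes before $v$ in the preorder of its tree, and let $\dep(v)$ be its distance from the root. Let $\debt(v)$ be the number of unpaid branches of that tree whose parent is $v$ or precedes $v$ in preorder. We maintain
\begin{equation}\label{eq:debt}
\debt(v)\le\pos(v)+\dep(v)\qquad\text{for every node }v.
\end{equation}
This holds for a tree with one node. It implies that all branches at a root are paid.

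\textbf{Case 1:} Two groups are concatenated by $\mathrm{link}(u,u')$.

We pay for the new branch. Nothing in \eqref{eq:debt} changes for the nodes in the old tree of $u$. If that tree has $s$ nodes, then for each node in the old tree of $u'$, the debt increases by at most $s-1$, the position increases by $s$, and the depth increases by one. So \eqref{eq:debt} is preserved.

\textbf{Case 2:} A root with children $u_0,\dots,u_{k-1}$ is deleted.

The branches that disappear are paid, and the new branches start out unpaid. Let $v$ be in the old subtree of $u_h$. Its debt increases by at most $h+1$, its position decreases by one, and its depth changes by $h-1$. Hence $\debt(v)-\pos(v)-\dep(v)$ increases by at most three. We pay for the three unpaid branches of this tree whose parents come first in preorder, or for all of them if there are fewer than three. This replaces each $\debt(v)$ by $\max(0,\debt(v)-3)$, which restores \eqref{eq:debt}.

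At most $|X|$ groups are appended, so there are at most $|X|$ concatenations and at most $|X|$ deletions. Thus we pay for at most $4|X|$ branches. A branch that is never paid survives to the end, and the final forest has at most $|X|$ branches.
\end{proof}

We keep the groups on a stack and the children of each node in a linked list. Then a link takes constant time, and the number of tests and other operations is $O(|X|+|Y|)$ plus a constant per link. By Lemmas \ref{lem:test} and \ref{lem:links}, the scan takes $O(|X|+|Y|)$ time, and its connector has $O(|X|+|Y|)$ vertices and arcs.

\subsection{Runtime Analysis}
We now account for the preparation of the tasks and for their total size.

By bucket sorting, we attach the two ranks to each edge and list the edges of every row, column, and diagonal in order. This takes $O(N+|E|)$ time and also gives the gaps. To compute the pointers to the right, we traverse each row from left to right, keeping a stack of the edges that have not yet been beaten. The stack is in weakly decreasing order of preference from bottom to top, so the edges beaten by the next edge are at the top. We pop them, set their pointers, and push the new edge. The other three directions are treated in the same way, in $O(N+|E|)$ total time.

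For each $t$ with $2^t\le N$ and each $t$-interval $I$ that meets the rows of the grid, we prepare three sorted lists:
\begin{itemize}[nosep]
\item the edges in the rows of $I$ with $\gap^+\ge2^t$, in the order $\prec$;
\item the edges in the rows of $I$ with $\gap^-\ge2^t$, in the order $\prec$;
\item the \textit{profile} of $I$, which lists each column that has an edge in the rows of $I$, together with the smallest and the largest row of such an edge.
\end{itemize}
The lists of level 0 come from the sorted rows. A list of level $t+1$ is obtained from at most two lists of level $t$ by merging them, and then dropping the edges whose gaps are too small or combining the entries for equal columns. This takes time linear in the lengths of the merged lists.

For the row task of $(I,I')$, the sets $X$ and $Y$ are read off from these lists. To compute $\alpha$, note that a column has an edge in the rows $i+1,\dots,c-1$ if and only if its largest row in the profile of $I$ exceeds $i$. We traverse this profile from left to right, keeping a stack of members of $X$. At a column $y$ with largest row $x$, we pop every $e$ with $\row(e)<x$ and set $\alpha(e)=y$. We then push the members of $X$ in column $y$ in decreasing order of row. The edges left on the stack have rows at least $x$, and the pushed edges have rows at most $x$. So the rows weakly decrease from bottom to top, and the edges to be popped are always at the top. Edges that are never popped get $\alpha=\infty$. The values $\beta$ are computed symmetrically, after merging the profile of $I'$ with those of the at most two $t$-intervals between $I$ and $I'$.

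By (F2), the interval pairs can be enumerated in constant time per interval, and each list is used by $O(1)$ tasks. There are $O(N)$ intervals over all levels. Hence the row tasks take $O(N)$ time plus time linear in the total length of all the lists.

\begin{lemma}\label{lem:level}
The lists of level $t$ have total length $O(\min(|E|,N^2/2^t))$.
\end{lemma}

\begin{proof}
The $t$-intervals are disjoint, so the total length is at most $3|E|$. Each of the $\lceil N/2^t\rceil\le2N/2^t$ profiles has at most $N$ entries. For an edge $e=(i,j)$, consider the cells $(i+k,j+k)$ with $0\le k<\gap^+(e)$. They lie in the grid, and different edges give disjoint sets of cells. Thus $\sum_e\gap^+(e)\le N^2$, and at most $N^2/2^t$ edges have $\gap^+\ge2^t$. The same holds for $\gap^-$.
\end{proof}

At most $\log(2N^2/|E|)$ levels satisfy $2^t\le N^2/|E|$, and each of them contributes $O(|E|)$. The bounds for the remaining levels form a geometric series with sum $O(|E|)$. The column tasks have the same cost. Since $N=n+2$ and $|E|=L+2$, the whole construction takes $O(n+L\log(2n^2/L))$ time. This is $O(n^2)$, because $\log x\le x$.

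Finally, suppose that the original edges have weights, and give all other vertices of $D$ weight zero. One pass over $D$ in topological order finds a heaviest path from $e_{start}$ to $e_{end}$, or shows that there is no such path. Giving all original edges weight $1$, or all of them weight $-1$, optimizes the size. Together with Lemmas \ref{lem:paths} and \ref{lem:connector}, this proves our main results.

\begin{theorem}\label{thm:graph}
Consider $n$ men and $n$ women on two parallel lines with $L\ge1$ acceptable pairs. The lists may be incomplete and may contain ties, under any of the three notions of stability. In $O(n+L\log(2n^2/L))$ time, and hence in $O(n^2)$ time, one can deterministically construct an acyclic digraph whose paths from $e_{start}$ to $e_{end}$ correspond bijectively to the WSNMs. Every acceptable pair is a vertex, and a path corresponds to the set of acceptable pairs that it visits.
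\end{theorem}

\begin{theorem}\label{thm:opt}
In the setting of Theorem \ref{thm:graph}, there is an $O(n+L\log(2n^2/L))$ algorithm that finds a WSNM of maximum size, of minimum size, or of maximum total weight, or reports that no WSNM exists. The weights of the acceptable pairs are arbitrary numbers whose sums can be formed and compared at unit cost.
\end{theorem}

\begin{remark}
For strict lists, and for ties under weak stability, a WSNM always exists \cite{ruangwises}, so the algorithm always returns one. Two searches of $D$, forward from $e_{start}$ and backward from $e_{end}$, find all pairs that belong to some WSNM within the same time bound. Counting paths gives the number of WSNMs with $O(n+L\log(2n^2/L))$ additions of integers, which may be longer than a word.
\end{remark}

\section{Lower Bounds}
\subsection{Reading the Input}
We show that quadratic time is necessary even to find an arbitrary WSNM. We let an algorithm read the length of any list, any entry of any list, and any entry of a rank table. The entry of this table for two people $a$ and $b$ gives the position of $b$ in $P_a$, or says that $b$ is absent. We do not add $e_{start}$ and $e_{end}$ in this section.

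Let $k\ge1$ and $n\ge2k+1$. Consider the instance whose edge set is $E_1\cup E_2$, where
\[
E_1=\{1,\dots,k+1\}\times\{k+1,\dots,2k+1\},\qquad
E_2=\{k+1,\dots,2k+1\}\times\{1,\dots,k+1\}.
\]
Everyone prefers partners whose indices are closer to $k+1$, and $m_{k+1}$ and $w_{k+1}$ break their ties arbitrarily. Let $o=(k+1,k+1)$.

We claim that no matching other than $\{o\}$ is a WSNM. Every other edge crosses $o$ or shares a person with it, so it suffices to show that a WSNM $M$ contains $o$. If it does not, then $o$ blocks $M$, so some $e\in M$ crosses $o$. By symmetry, assume that $e\in E_1$. Then $e$ crosses every edge of $E_2$, so $M\subseteq E_1$. If $M=\{e\}$, then $(\row(e),k+1)$ blocks $M$ without crossing $e$. Otherwise $M$ has two consecutive edges $(i,j)<(i',j')$, and $(i',j)\in E_1$ blocks $M$ without crossing any of its edges. Both cases are contradictions.

For $x,y\in\{1,\dots,k\}$, put $x'=x+k+1$ and $y'=y+k+1$. Modify the instance by replacing the edges $(x,y')$ and $(x',y)$ with $(x,y)$ and $(x',y')$. In each of the four affected lists, the new partner takes the position of the old one. Now $(x,y)$ blocks $\{o\}$ and does not cross $o$, so $\{o\}$ is not a WSNM. The $k^2$ modifications leave all list lengths unchanged, and they change pairwise disjoint sets of entries.

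Consider an algorithm that is correct with probability at least $2/3$. It outputs $\{o\}$ with probability at least $2/3$ on the original instance, and with probability at most $1/3$ on each modified one. With the same random choices, the two runs agree until a changed entry is read. So on the original instance, it reads from each of the $k^2$ sets with probability at least $1/3$. Summing these probabilities gives the following theorem.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $n\ge2k+1$. Suppose that a randomized algorithm finds a WSNM with probability at least $2/3$ on every instance on two lines with $n$ men, $n$ women, strict incomplete lists, and $L=2(k+1)^2-1$ acceptable pairs. Then on some such instance it reads at least $k^2/3=\Omega(L)$ entries in expectation. For $k=\lfloor(n-1)/2\rfloor$, this is $\Omega(n^2)$.
\end{theorem}

\subsection{People on a Circle}
We now place the men and women at distinct points of a circle, in an order given in the input. The edges are chords, and two edges cross if their four endpoints are distinct and alternate around the circle. WSNMs are defined as before. The two-line model is the special case in which all men are consecutive.

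A \textit{guard} consists of three men $p,q,r$ and three women $x,y,z$ with the lists
\[
\begin{array}{lll}
P_p=(x,z,y),\quad&P_q=(y,x),\quad&P_r=(x),\\
P_x=(q,r,p),&P_y=(p,q),&P_z=(p).
\end{array}
\]
The people $x,q,y,p,r$ are consecutive on the circle in this order, and $z$ may be anywhere else. We call $(p,z)$ the \textit{long edge} of the guard. Among the six edges of a guard, only $(p,z)$ and $(r,x)$ cross each other. The long edge is the only one that can cross an edge between people outside the guard.

\begin{lemma}\label{lem:guard}
If an instance contains a guard, then every WSNM has an edge between people outside the guard that crosses its long edge. Moreover, in any matching that contains $(p,y)$ and $(q,x)$, the long edge is the only blocking edge of the guard.
\end{lemma}

\begin{proof}
Suppose that a WSNM $M$ has no such edge. In each case below, we find an edge that blocks $M$ and crosses no edge of $M$, which is a contradiction.

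\textbf{Case 1:} $p$ is unmatched. Then $(p,y)$ is such an edge.

\textbf{Case 2:} $(p,x)\in M$. Then $r$ is unmatched and $(p,z)\notin M$, so $(r,x)$ is such an edge.

\textbf{Case 3:} $(p,z)\in M$. Then $(r,x)\notin M$. If $x$ is unmatched, take $(p,x)$. Otherwise $(q,x)\in M$ and $y$ is unmatched, so take $(q,y)$.

\textbf{Case 4:} $(p,y)\in M$. If $(q,x)\notin M$, then $q$ is unmatched, so take $(q,x)$. Otherwise $(r,x)\notin M$, so take $(p,z)$.

For the second assertion, note that $x$ and $y$ have their first choices, and that every edge of the guard except $(p,z)$ contains one of them.
\end{proof}

In particular, a guard by itself is an instance without a WSNM. We use guards to reduce from 3SAT, with three literals per clause. A \textit{plain edge} consists of a new man and a new woman who accept only each other. A \textit{site} is a short arc reserved for people of guards. We give each variable and each clause its own arc of the circle, with these arcs pairwise disjoint. A plain edge \textit{encloses} the sites that lie between its endpoints within its arc.

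The arc of a variable $v$ contains two plain edges $K_v,K_{\neg v}$ and two sites $s_v,s_{\neg v}$. Writing the name of an edge for each of its endpoints, their order is
\[
K_v,\ s_v,\ K_{\neg v},\ K_v,\ s_{\neg v},\ K_{\neg v}.
\]
The two edges cross, and for each literal $\ell$, the edge $K_\ell$ encloses only $s_\ell$.

The arc of a clause contains its own four plain edges and three sites, in the order
\[
K_1,\ K_2,\ s_1,\ K_3,\ K_1,\ s_2,\ K_4,\ K_2,\ s_3,\ K_3,\ K_4.
\]
Any two of these edges cross, except for $K_1$ and $K_4$. So their maximal noncrossing subsets are $\{K_3\}$, $\{K_1,K_4\}$, and $\{K_2\}$. Each subset encloses exactly two sites, and the sites they miss are $s_1$, $s_2$, and $s_3$, respectively.

For each clause and each $h\in\{1,2,3\}$, we add a guard. Its five consecutive people are placed at the site $s_h$ of the clause. Its woman $z$ is placed at the site $s_\ell$, where $\ell$ is the $h$th literal of the clause. A plain edge crosses the long edge of this guard if and only if it encloses one of these two sites. The instance can be built in polynomial time, and it has equally many men and women.

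Suppose that the formula has a satisfying assignment. Take $K_\ell$ for each true literal $\ell$. In each clause, choose a position $h$ that holds a true literal, and take the maximal noncrossing subset that misses $s_h$. In each guard, take $(p,y)$ and $(q,x)$. These edges form a noncrossing matching, and they cross every unused plain edge and every long edge. By Lemma \ref{lem:guard}, no other edge blocks the matching, so it is a WSNM.

Conversely, let $M$ be a WSNM. By Lemma \ref{lem:guard}, each long edge is crossed by an edge of $M$ from outside its guard. So no long edge belongs to $M$, and these crossing edges must be plain. Set $v$ to true if and only if $K_v\in M$. Since $K_v$ and $K_{\neg v}$ cross, every literal $\ell$ with $K_\ell\in M$ is true. Each clause has a site $s_h$ that no edge of $M$ encloses. The long edge at this site must then be crossed by $K_\ell\in M$, where $\ell$ is the $h$th literal of the clause. Hence every clause is satisfied.

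Since we can check in polynomial time whether a given matching is a WSNM, we obtain the following theorem.

\begin{theorem}\label{thm:circle}
For $n$ men and $n$ women placed on a circle in a given arbitrary order, deciding whether a WSNM exists is NP-complete, even if all lists are strict and have length at most three.
\end{theorem}

\begin{remark}
These instances are also roommates instances with incomplete lists. So for such lists, the existence problem for WSNMs of roommates on a circle, which was proposed in \cite{ruangwises}, is NP-complete as well.
\end{remark}

\section{Discussion}
We have shown that on two parallel lines, all WSNMs can be represented, and an optimal one found, in $O(n+L\log(2n^2/L))$ time. As a worst-case bound in terms of $n$, this is optimal. For sparse instances, a logarithmic factor remains between our upper and lower bounds. Removing it for maximum size would give a linear-time algorithm for the longest increasing subsequence of a permutation, so finding an arbitrary WSNM in $O(n+L)$ time may be a more accessible goal. Our lower bound also relies on incomplete lists, and we do not know whether a WSNM can be found by reading $o(n^2)$ entries when all lists are complete.

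On a circle, our reduction alternates between men and women an unbounded number of times. It would be interesting to know whether the existence problem is fixed-parameter tractable in the number of alternations.

\end{document}
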